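# STRONGLY EFFICIENT SIMULATION FOR LINEAR PROGRAMS WITH A RANDOM CONSTRAINT MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the probability that a linear program has a finite optimal value above a threshold when its constraint matrix, right hand side, and costs are all affine functions of $d$ random factors. The factors may be jointly normal or have any density $ge^{-\psi}$ with $g$ and $\psi$ nonnegative and semialgebraic. Assuming that the matrix has full row rank almost surely, we construct an unbiased importance sampling estimator that never exceeds a fixed multiple of the target probability. For a fixed factor distribution, this multiple, the cost of a replication, and the setup cost per basis are polynomial in the size of the program, uniformly over all thresholds and coefficients. Costs are counted in exact real arithmetic, and the degree of the polynomial grows rapidly with $d$. The result strengthens the logarithmic efficiency theorem of Ahn and Zheng (2021) and covers the random matrices that they left open.

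## 1 INTRODUCTION

The coefficients of a linear program are seldom known exactly. Demands and prices fluctuate, and so do the yields, loss rates, and exposures that make up the constraint matrix. When the optimal value measures a loss, one needs the probability that it is very large. Naive Monte Carlo requires a sample size inversely proportional to that probability.

Ahn and Zheng (2021) studied this problem when only the right hand side is random and its distribution is normal. They split the event according to the optimal basis, shift the mean to the most likely point of each resulting polyhedron, and prove that the aggregate estimator is logarithmically efficient (their Theorem 4). They name random matrices and weaker distributional assumptions as open directions. With a random matrix, the region where a basis is optimal need not be convex or connected, and the optimal value can be large because the basis is nearly singular. The rare event may then be a thin curved layer passing through the bulk of the distribution, and mean shifting fails (Section 4).

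In the literature on rare event simulation, stronger guarantees are known for sets with special geometry. Ahn and Zheng (2023) obtain bounded relative error on convex sets; see also Ahn and Zheng (2025) for polyhedra. Botev (2017) proves vanishing relative error for normal probabilities under linear restrictions in suitable tail regimes. Unions of half-spaces are treated by Ahn and Kim (2018) and Owen et al. (2019), and network programs with random demands by Blanchet et al. (2019) and Deo and Murthy (2021). Wang et al. (2026) allow a curved boundary, provided that it is smooth near a unique nondegenerate most likely point. None of these results covers the events produced by a general random matrix.

Our problem is also one of integration over semialgebraic sets. Lasserre (2017) gives convergent bounds on their Gaussian measure, Lairez et al. (2019) compute the volume of a fixed set to high precision, and Dahlqvist et al. (2026) express probabilities as iterated integrals over a cylindrical decomposition. These works do not bound the cost of a given relative accuracy independently of the coefficients. The closest sampler that we know is that of Borinsky (2020), which uses piecewise monomial approximations of polynomials that are completely non-vanishing on an orthant.

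We borrow three ideas from real algebraic geometry. Eliminating one variable at a time comes from Collins (1975). Comparing a function with a power of the distance to a center comes from the preparation theorems of Parusiński (1994) and Lion and Rolin (1997). The observation that integration introduces only logarithms is due to Comte et al. (2000). We prove the quantitative versions that we need, with polynomial losses that do not depend on any coefficient.

Our main contribution is Theorem 4. Under the assumptions of Section 2.1, it gives an unbiased estimator $Z^*(v)$ of the tail probability $p(v)$ with $0\le Z^*(v)\le Kp(v)$ for every threshold $v$. For a fixed factor distribution, $K$ is polynomial in the number of variables and independent of $v$ and the data. No convexity, smoothness, or nondegeneracy is assumed, and the underlying sampler works for every semialgebraic event. We also determine the possible decay rates of $p(v)$. The construction is theoretical: its constants grow very quickly with $d$, and the methods above remain preferable in practice when they apply.

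We use the following notation. Inequalities between vectors are entrywise, $\mathbf 1\{\cdot\}$ is an indicator, and $1/\infty=0$. A set is *semialgebraic of size at most $M$* if it is described by a Boolean formula in at most $M$ conditions $P>0$ or $P=0$, where each $P$ is a real polynomial of degree at most $M$. The coefficients are unrestricted. The size of a function is the size of its graph.

Section 2 states the problem and develops a one-dimensional sampler. Section 3 builds the estimator from it. Section 4 contains examples and hardness results, and Section 5 concludes. All proofs are in the appendix.

## 2 PROBLEM FORMULATION

### 2.1 The Main Problem

Let $V(\boldsymbol\xi)\in[-\infty,\infty]$ be the optimal value of

$$\min_{\mathbf x\in\mathbb R^n}\ \mathbf c(\boldsymbol\xi)^\top\mathbf x\quad\text{s.t.}\quad \mathbf A(\boldsymbol\xi)\mathbf x=\mathbf b(\boldsymbol\xi),\ \ \mathbf x\ge\mathbf 0,\tag{1}$$

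where $\mathbf A$ is $m\times n$ and $\boldsymbol\xi$ is a random vector in $\mathbb R^d$. We make two assumptions.

- **(A1)** The entries of $\mathbf A,\mathbf b,\mathbf c$ are affine in $\boldsymbol\xi$, and $\mathbf A(\boldsymbol\xi)$ has rank $m$ almost surely.
- **(A2)** The vector $\boldsymbol\xi$ has density $ge^{-\psi}$, where $g,\psi:\mathbb R^d\to[0,\infty)$ are semialgebraic.

The quantity to be estimated is

$$p(v)=\mathsf P\big(v\le V(\boldsymbol\xi)<\infty\big),\qquad v\in\mathbb R.$$

The program may be infeasible or unbounded with any probability.

**Remark 1** Taking $g$ constant and $\psi(\mathbf z)=\|\mathbf z\|^2/2$ gives jointly normal data with an arbitrary, possibly singular, covariance matrix. The model of Ahn and Zheng (2021) is the case where $d=m$ and only $\mathbf b$ varies. Assumption (A2) also covers multivariate $t$ distributions with rational degrees of freedom, and independent gamma, Weibull, or Pareto factors with rational shape parameters.

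Let $N\ge2$ be an integer that bounds $n$ and the sizes of $g$ and $\psi$. We write $a\lesssim b$ if $a\le N^\kappa b$ for an exponent $\kappa$ depending only on $d$. A quantity is *polynomial* if it is $\lesssim1$. We charge unit cost for an arithmetic operation, a comparison, an exponential, a logarithm, a uniform random number, and each complex root of a univariate polynomial.

### 2.2 Decomposition by Bases

An $m$-subset $B$ of $\{1,\dots,n\}$ is an optimal basis if $\mathbf A_B$ is invertible, $\mathbf A_B^{-1}\mathbf b\ge\mathbf 0$, and $\mathbf c^\top\ge\mathbf c_B^\top\mathbf A_B^{-1}\mathbf A$. Several bases may be optimal with positive probability, so we break ties by the perturbation method of Charnes (1952). Put $\boldsymbol\epsilon=(\epsilon,\epsilon^2,\dots,\epsilon^n)^\top$. We say that $B$ is *selected* if it is optimal for the data $(\mathbf A,\mathbf b+\mathbf A\boldsymbol\epsilon,\mathbf c+\boldsymbol\epsilon)$ for all small $\epsilon>0$. Let $E_B(v)$ be the set of factor values at which $B$ is selected and $\mathbf c_B^\top\mathbf A_B^{-1}\mathbf b\ge v$.

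**Lemma 1** The sets $E_B(v)$ partition $\{v\le V<\infty,\ \operatorname{rank}\mathbf A=m\}$. Each has a description of size $O(n^3)$ that can be computed at polynomial cost.

Writing $p_B(v)=\mathsf P(\boldsymbol\xi\in E_B(v))$, we obtain

$$p(v)=\sum_{B\in\mathscr B}p_B(v)\tag{2}$$

for any nonempty list $\mathscr B$ containing every $B$ with $p_B(v)>0$. The list of all $m$-subsets always qualifies.

### 2.3 Eliminating One Variable

We first attach a density and a rough quadrature rule to an integer $H\ge2$ and a finite set $\mathcal R\subset\mathbb C$ containing $0$ and $1$. The real parts of the points of $\mathcal R$ are called *centers*. Put $\gamma=1+1/H$ and $\delta=\log\gamma$, and cut the real line at the points

$$\frac{\theta+\theta'}2\qquad\text{and}\qquad\theta\pm\gamma^i|\theta-\zeta|.\tag{3}$$

Here $\theta,\theta'$ range over the centers, $\zeta$ over $\mathcal R$, and $i$ over the integers with $|i|\le H^2$. In particular, every center is a cut point. The remaining open intervals are called *pieces*.

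All points $y$ of a piece $I$ have the same nearest center $\theta$ and lie on the same side of it. Thus $s=\log|y-\theta|$ is a coordinate on $I$. Denote its range by $(s_-,s_+)$ and put $L=s_+-s_-$. At least one endpoint is finite, because there are cut points on both sides of each center. For $y\in I$, define

$$q(y)=\frac{\beta_I(s)}{\Gamma\,|y-\theta|},\qquad \beta_I(s)=\frac1L+\frac1{(1+s-s_-)^2}+\frac1{(1+s_+-s)^2}.\tag{4}$$

The normalizing constant $\Gamma=\sum_I\int_{s_-}^{s_+}\beta_I(s)\,ds$ is at most three times the number of pieces. Each component of this mixture can be sampled by inversion. The three components correspond to mass that is spread across a piece on the logarithmic scale or concentrated near one of its ends.

For a function $w\ge0$, write $\varphi_I(s)=|y-\theta|\,w(y)$ on $I$. Define $J(w)=\sum_IJ_I(w)$, where

$$J_I(w)=(1-e^{-L})(1+L)\,\varphi_I\Big(\frac{s_-+s_+}2\Big)+\mathbf 1\{L>2\delta\}\big(\varphi_I(s_-+\delta)+\varphi_I(s_+-\delta)\big).\tag{5}$$

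A term is omitted if the argument of $\varphi_I$ is infinite.

We apply these objects to the following class of functions. A *profile of order $k$* is a finite sum of terms

$$h_0\prod_{i=1}^k(1+\log h_i),$$

where $h_0\ge0$ and $h_1,\dots,h_k\ge1$ are semialgebraic. Its size is the maximum of the number of terms and the sizes of these functions. Every profile below has order at most $d$ and at most $d+2$ variables.

Let $\mathcal F$ be a finite set of polynomials of degree at most $H$. We call $(\mathcal F,H)$ *adapted* to a profile if the following holds for each function $h$ appearing in it and each set $S$ on which all members of $\mathcal F$ have constant signs. Either $h=0$ on $S$, or

$$H^{-1}|P/Q|^{1/r}\le h\le H\,|P/Q|^{1/r}\quad\text{on }S\tag{6}$$

for some integer $1\le r\le H$ and some $P,Q\in\mathcal F$ that do not vanish on $S$.

**Lemma 2** For a profile of polynomial size, an adapted pair with $|\mathcal F|,H\lesssim1$ can be computed at polynomial cost.

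Let $W(\mathbf z,y)$ be such a profile, with last variable $y$, and take this pair. Let $\mathcal R(\mathbf z)$ consist of $0$, $1$, and the complex roots of those polynomials $P(\mathbf z,\cdot)$, $P\in\mathcal F$, that are not identically zero. With this set, (4) defines a density $q(y\mid\mathbf z)$ and (5) defines $W^\downarrow(\mathbf z)=J(W(\mathbf z,\cdot))$.

**Lemma 3** Let $W$ have polynomial size and order $k<d$.

1. For every $\mathbf z$, $\ W^\downarrow(\mathbf z)\lesssim\int W(\mathbf z,y)\,dy$.
2. If this integral is finite, then $W(\mathbf z,y)\lesssim W^\downarrow(\mathbf z)\,q(y\mid\mathbf z)$ whenever $y$ is not a cut point.
3. $W^\downarrow$ is a profile of order $k+1$ and polynomial size, computable at polynomial cost.

The third statement allows the step to be repeated. To handle the exponential factor in the density, we introduce a variable $t$ through $e^{-\psi}=\int e^{-t}\mathbf 1\{\psi\le t\}\,dt$. Algorithm 1 eliminates all the other variables.

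> **Algorithm 1** Eliminating the Factors for a Set $E\subset\mathbb R^d$
>
> 1. Set $W_d(t,\mathbf z)=g(\mathbf z)\mathbf 1\{\mathbf z\in E,\ \psi(\mathbf z)\le t\}$.
> 2. For $j=d,\dots,1$, compute a pair adapted to $W_j$. Let $q_j(z_j\mid t,z_1,\dots,z_{j-1})$ be the resulting density, and set $W_{j-1}=W_j^\downarrow$.
> 3. Compute a pair $(\mathcal F_0,H_0)$ adapted to $W_0(t)$. Let $\Theta$ consist of $0$, $1$, and the real parts of the roots of the nonzero members of $\mathcal F_0$.
> 4. Set $\hat p_E=\max\{e^{-t}W_0(t):\ t=\theta+i,\ \theta\in\Theta,\ i\in\mathbb Z,\ |i|\le4H_0\}$.
> 5. Return $\Theta$, $q_1,\dots,q_d$, and $\hat p_E$.

## 3 STRONGLY EFFICIENT IMPORTANCE SAMPLING

An unbiased estimator $Z(v)$ is *strongly efficient*, or has bounded relative error, if $\mathsf{Var}(Z(v))=O(p(v)^2)$ as $v\to\infty$. Logarithmic efficiency requires only $\mathsf{Var}(Z(v))\le p(v)^{2-o(1)}$. We prove an almost sure bound that implies both.

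We begin with two results on the magnitude of the probabilities. The first says that the deterministic number $\hat p_E$ is correct up to a polynomial factor, however rare the event is.

**Theorem 1** Assume (A2), and let $E\subset\mathbb R^d$ have size at most $N$. Then Algorithm 1 has polynomial cost, and $\hat p_E\lesssim\mathsf P(\boldsymbol\xi\in E)\lesssim\hat p_E$.

In the model of Ahn and Zheng (2021), $\log p(v)$ is asymptotically quadratic in $v$. The second result describes what can happen in general.

**Theorem 2** Fix a model satisfying (A1) and (A2), and suppose that $p(v)>0$ for all $v$. Then, for large $v$, $p(v)$ lies between two positive constant multiples of

$$v^{\alpha}(\log v)^k e^{-\tau(v)}.$$

Here $\alpha\in\mathbb Q$, $k\in\{0,\dots,d\}$, and $\tau$ is a finite, possibly empty, linear combination of positive rational powers of $v$.

### 3.1 Sampling for a Single Region

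Using the output of Algorithm 1, define

$$q_0(t)=\frac1{|\Theta|}\sum_{\theta\in\Theta}\frac1{2(1+|t-\theta|)^2},\qquad q_E(t,\mathbf z)=q_0(t)\prod_{j=1}^dq_j(z_j\mid t,z_1,\dots,z_{j-1}).$$

Draw $(T,\mathbf X)$ from $q_E$, one coordinate at a time, and return

$$Z_E=\frac{e^{-T}g(\mathbf X)\,\mathbf 1\{\mathbf X\in E,\ \psi(\mathbf X)\le T\}}{q_E(T,\mathbf X)}.\tag{7}$$

**Theorem 3** Under the assumptions of Theorem 1, $Z_E$ can be generated at polynomial cost, $\mathsf E[Z_E]=\mathsf P(\boldsymbol\xi\in E)$, and $0\le Z_E\lesssim\hat p_E\lesssim\mathsf P(\boldsymbol\xi\in E)$ almost surely.

### 3.2 The Aggregate Estimator

It remains to divide the effort among the terms of (2). Ahn and Zheng (2021) allocate samples by a large deviations approximation. We use the approximation of Theorem 1 and choose one basis at random in each replication.

> **Algorithm 2** Aggregate Importance Sampling with Bounded Weights
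>
> *Setup.* For each $B\in\mathscr B$, run Algorithm 1 on $E_B(v)$ and write $\hat p_B=\hat p_{E_B(v)}$. Set $\hat p=\sum_B\hat p_B$.
>
> *Replication.* If $\hat p=0$, return $Z^*(v)=0$. Otherwise:
> 1. Choose $B$ with probability $\hat p_B/\hat p$.
> 2. Generate $Z_{E_B(v)}$ by (7).
> 3. Return $Z^*(v)=(\hat p/\hat p_B)\,Z_{E_B(v)}$.

**Theorem 4** There is an exponent $\kappa(d)=2^{O(d^2)}$ with the following property. Assume (A1) and (A2), and put $K=N^{\kappa(d)}$. For every $v\in\mathbb R$,

$$\mathsf E[Z^*(v)]=p(v)\qquad\text{and}\qquad0\le Z^*(v)\le K\,p(v)\quad\text{almost surely}.$$

In particular, $\mathsf{Var}(Z^*(v))\le Kp(v)^2$. In the cost model of Section 2.1, the setup takes at most $K|\mathscr B|$ operations and each replication takes at most $K$.

By the Chernoff bound, for $\varepsilon,\eta\in(0,1)$, the average of $\lceil3K\varepsilon^{-2}\log(2/\eta)\rceil$ replications is within $\varepsilon p(v)$ of $p(v)$ with probability at least $1-\eta$. Since $K$ depends on no coefficient, the same guarantee covers a growing threshold, a shrinking covariance matrix, a drifting mean, and any combination of these.

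## 4 EXAMPLES AND COMPUTATIONAL LIMITS

The smallest example already defeats mean shifting. Consider $\min\{x:\xi x=1,\ x\ge0\}$ with $\xi$ normal with density $f$. The event is $\{0<\xi\le1/v\}$, so $p(v)\sim f(0)/v$. Any mixture $q$ of translates of $f$, even one depending on $v$, is bounded by $\max f$. The second moment $\int_0^{1/v}f^2/q$ is therefore at least of order $1/v$, whereas logarithmic efficiency requires $v^{-2+o(1)}$.

Logarithmic factors also occur. Minimizing $x_2$ subject to $\xi_1x_1=1$, $\xi_2x_2=x_1$, and $\mathbf x\ge\mathbf 0$, with independent standard normal factors, gives $p(v)$ of order $v^{-1}\log v$.

The total cost in Theorem 4 can fail to be polynomial through $d$ or through $|\mathscr B|$. In the Turing model, each alone makes the problem hard. Related results for matrices with one parameter are given by Boveroux et al. (2026).

**Proposition 1** For rational data satisfying (A1) and standard normal $\boldsymbol\xi$, deciding whether $p(v)>0$ is NP-hard in each of two cases: (a) $m=n$, so that there is one basis, and $d$ is part of the input; (b) $d=1$.

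A large $d$ is not always an obstacle. The next estimator solves one linear program per replication and enumerates no bases. It uses the homogenization of Charnes and Cooper (1962). Its hypothesis on $\mathbf A$ holds, for example, when the entries are independent and normal, with positive variances in every column $j$ for which $c_j>0$.

**Proposition 2** Let $\mathbf b$ and $\mathbf c$ be deterministic, with $\mathbf c\ge\mathbf 0$. Suppose that $\mathbf A=\mathbf A_0+\sigma U\mathbf b\mathbf c^\top$, where $\sigma>0$ and $U$ is standard normal and independent of the random matrix $\mathbf A_0$. Suppose also that

$$R=\sup\{r:\ \mathbf A_0\mathbf x=r\mathbf b,\ \mathbf c^\top\mathbf x=1,\ \mathbf x\ge\mathbf 0\}$$

is finite with positive probability. With $\Phi$ the standard normal distribution function, set $Y(v)=\Phi((1/v-R)/\sigma)-\Phi(-R/\sigma)$, interpreted as zero if $R=\pm\infty$. Then, for $v\ge1$, $\mathsf E[Y(v)]=p(v)$ and $Y(v)\le Cp(v)$, where $C$ depends on the model but not on $v$.

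## 5 CONCLUDING REMARKS

Under (A1) and (A2), a random constraint matrix does not prevent strongly efficient simulation, and the effort needed for a given relative accuracy is bounded independently of the threshold and the data. Two limitations remain. First, $\kappa(d)$ is very large, and we have not implemented the method. It would be valuable to know whether an exponent polynomial in $d$ is possible. Second, we assume exact root finding. The precision needed in floating point arithmetic will depend on the data, and we have not analyzed it.

## A PROOFS OF THEORETICAL RESULTS

We use three standard facts from Basu et al. (2006, Chapters 2, 5, 13, and 14).

- **(F1) Quantifier elimination.** Consider a first-order formula with at most $M\ge2$ polynomial conditions of degree at most $M$, in $\ell$ free or quantified real variables. It defines a set of size at most $M^{2^{O(\ell)}}$, and a description can be computed with that many arithmetic operations and comparisons.
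- **(F2) Sign conditions.** At most $M$ polynomials of degree at most $M$ in $\ell$ variables realize at most $M^{O(\ell)}$ sign vectors. These can be listed with $M^{O(\ell)}$ operations.
- **(F3) Thom's lemma.** For a finite family of univariate polynomials closed under differentiation, each sign vector is realized on the empty set, a point, or an open interval.

These facts give a *splitting property*. Suppose that a set of pairs $(\mathbf z,y)$ has polynomial size and contains finitely many $y$ for each $\mathbf z$. Partition it by the signs of its defining polynomials and all their $y$-derivatives. By (F3), each part contains at most one $y$ for each $\mathbf z$. By (F2), we have thus written the set, at polynomial cost, as a disjoint union of polynomially many graphs of partial functions of polynomial size.

**Proof of Lemma 1.** Letting $\epsilon\downarrow0$ shows that a selected basis is optimal for (1). In that case $V=\mathbf c_B^\top\mathbf A_B^{-1}\mathbf b$ is finite.

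Conversely, suppose that $V$ is finite and $\mathbf A$ has rank $m$. If $\mathbf x$ is feasible for (1), then $\mathbf x+\boldsymbol\epsilon$ is feasible for the perturbed program, and every dual feasible point remains dual feasible. So the perturbed program has an optimal basis for each $\epsilon>0$.

For any basis, the perturbed value of a basic variable $j$ and the perturbed reduced cost of a nonbasic variable $j$ are polynomials in $\epsilon$ in which $\epsilon^j$ has coefficient one. All of them therefore have constant nonzero signs for small $\epsilon$, and some basis is selected. Its nonbasic reduced costs are positive, so the perturbed optimal solution is unique. Its basic variables are positive, so that solution determines the basis. Exactly one basis is thus selected.

The sign of each of these $n$ polynomials for small $\epsilon$ is the sign of its first nonzero coefficient. After multiplication by $(\det\mathbf A_B)^2$, these coefficients and $\mathbf c_B^\top\mathbf A_B^{-1}\mathbf b-v$ become polynomials of degree at most $2m+1$ in the factors. They can be computed at polynomial cost by evaluating determinants and interpolating. Together with $\det\mathbf A_B\ne0$, they describe $E_B(v)$ using $O(n^3)$ conditions. □

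**Proof of Lemma 2.** Let $h$ be a function in the profile, of size at most $M$. Write the polynomials describing its graph as $P_l(\mathbf z,u)=\sum_{i\le M}a_{li}(\mathbf z)u^i$, and fix $\mathbf z$ with $h(\mathbf z)>0$. Some $P_l(\mathbf z,\cdot)$ vanishes at $h(\mathbf z)$ without being identically zero. Otherwise all signs would be constant near $u=h(\mathbf z)$, and the graph would contain a vertical segment.

The numbers $a_{li}(\mathbf z)h(\mathbf z)^i$, $0\le i\le M$, then sum to zero and are not all zero. The two largest in absolute value are therefore nonzero and within a factor $M$ of each other. If their indices are $i<i'$, then

$$a_{li}(\mathbf z)\,a_{li'}(\mathbf z)\ne0,\qquad M^{-1}\le h(\mathbf z)^{i'-i}\,\big|a_{li'}(\mathbf z)/a_{li}(\mathbf z)\big|\le M.\tag{8}$$

By (F1), the set defined by (8) has polynomial size for each triple $(l,i,i')$, as does $\{h=0\}$. These sets cover the space.

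Let $\mathcal F$ contain all the $a_{li}$ and all polynomials describing these sets, for every $h$ in the profile. Let $H\ge2$ bound their degrees and every $M$. A set on which $\mathcal F$ has constant signs lies inside one of the covering sets for $h$, and (8) implies (6) with $r=i'-i$. □

**Proof of Lemma 3.** Since $J$ is linear and all terms are nonnegative, it suffices to prove statements 1 and 2 for a single term $w$ of $W(\mathbf z,\cdot)$. Fix $\mathbf z$ and a piece $I$ with center $\theta$.

*Step 1: polynomials are nearly monomials on $I$.* Let $\zeta\in\mathcal R(\mathbf z)$ and $\rho=|\theta-\zeta|$. We have $\gamma^{H^2}\ge2^H\ge2H$. By (3), one of the following holds throughout $I$.

- $|y-\theta|\le\rho/(2H)$. Then $\log|y-\zeta|$ is within $1/H$ of $\log\rho$.
- $|y-\theta|\ge2H\rho$. Then $\log|y-\zeta|$ is within $1/H$ of $s$.
- $\gamma^i\rho<|y-\theta|<\gamma^{i+1}\rho$ for a fixed $i$. Since $\theta$ is the nearest center, any $y,y'\in I$ satisfy
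$$|y-y'|\le|y'-\theta|/H\le|y'-\operatorname{Re}\zeta|/H\le|y'-\zeta|/H.$$
Hence $|y-\zeta|\le\gamma|y'-\zeta|$, and $\log|y-\zeta|$ is within $1/H$ of a constant.

Let $P\in\mathcal F$ with $P(\mathbf z,\cdot)\not\equiv0$. Summing over its at most $H$ roots, we find an integer $0\le\ell\le H$ and a constant $C$ such that

$$\big|\log|P(\mathbf z,y)|-\ell s-C\big|\le1\quad\text{on }I.\tag{9}$$

*Step 2: a normal form for $w$.* Real roots are cut points, so $\mathcal F$ has constant signs on $\{\mathbf z\}\times I$. If $h_0=0$ there, the piece contributes nothing. Otherwise put $D=2+\log H$. By (6) and (9), $\log(e^sh_0)$ is within $D$ of $\alpha s$ plus a constant, where $\alpha=1+(\ell-\ell')/r$ with integers $0\le\ell,\ell'\le H$ and $1\le r\le H$. Thus

$$|\alpha|\delta\le2,\qquad\text{and either }\alpha=0\text{ or }|\alpha|\ge1/H.\tag{10}$$

Likewise, for $i\ge1$, $\log h_i$ is within $D$ of an affine function $a_i(s)$ whose slope has absolute value at most $H$. The affine function $\lambda_i=1+D+a_i$ satisfies

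$$1\le1+\log h_i\le\lambda_i\le(1+2D)(1+\log h_i).$$

Consequently $\chi\lesssim\varphi_I\lesssim\chi$ on $(s_-,s_+)$, where, for some $C>0$,

$$\chi(s)=Ce^{\alpha s}\prod_{i=1}^k\lambda_i(s).$$

*Step 3: statement 1.* A positive affine function on a bounded interval is at most twice its midpoint value. On the middle half of the interval, it is at least half that value. On one half of the middle half, $e^{\alpha s}$ is also at least its midpoint value. Any subinterval of length $L'$ and midpoint $s'$ therefore satisfies

$$L'\chi(s')\le2^{k+2}\int_{s_-}^{s_+}\chi(s)\,ds.$$

Apply this to the whole interval if $L<\infty$, and to the subinterval of length $2\delta$ at each finite end if $L>2\delta$. Since $\delta\ge1/(2H)$ and

$$L\le(1-e^{-L})(1+L)\le2L,\tag{11}$$

we obtain $J_I(w)\lesssim\int\varphi_I\,ds=\int_Iw\,dy$. Summing over the pieces proves statement 1.

*Step 4: statement 2.* Now $\chi$ is integrable. Suppose first that $L\le2\delta$ or $\alpha=0$. Then $L$ is finite; in the second case this follows from $\lambda_i\ge1$. By (10), $\chi(s)\le e^22^k\chi((s_-+s_+)/2)$. Together with (11), this gives $\varphi_I(s)\lesssim J_I(w)/L$.

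Suppose next that $L>2\delta$ and $\alpha>0$. Integrability forces $s_+<\infty$. Put $u=s_+-s$. Using (10) and $\lambda_i(s)\le(1+H|s-s'|)\lambda_i(s')$, we get

$$\chi(s)\le\chi(s_+-\delta)\,e^{2-u/H}(2+Hu)^k\lesssim\frac{\chi(s_+-\delta)}{(1+u)^2}.$$

Hence $\varphi_I(s)\lesssim J_I(w)(1+s_+-s)^{-2}$. The case $\alpha<0$ is symmetric.

In every case $\varphi_I(s)\lesssim J_I(w)\beta_I(s)$. Dividing by $|y-\theta|$ gives $w(y)\lesssim\Gamma J(w)\,q(y\mid\mathbf z)$. There are polynomially many pieces, so $\Gamma\lesssim1$, and statement 2 follows.

*Step 5: statement 3.* Membership of $\zeta$ in $\mathcal R(\mathbf z)$ is a formula of polynomial size in $\mathbf z$, $\operatorname{Re}\zeta$, and $\operatorname{Im}\zeta$. By (3), the statement that $y$ is a cut point needs four quantified real variables and a polynomially long disjunction. By (F1), the set of cut points has polynomial size.

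If $y$ is not a cut point, its nearest center and its neighboring cut points are defined with a bounded number of further quantifiers. Thus $\theta$, $e^{s_-}$, and $e^{s_+}$, where finite, are semialgebraic functions of $(\mathbf z,y)$ of polynomial size.

The midpoint nodes in (5) are given by $(y-\theta)^2=e^{s_-}e^{s_+}$ with $L<\infty$. The end nodes are given by $e^{s_+}>\gamma^2e^{s_-}$ and $|y-\theta|\in\{\gamma e^{s_-},e^{s_+}/\gamma\}$. Apply the splitting property to these two sets. A graph $y=\nu(\mathbf z)$ of midpoint nodes and a term of $W$ contribute

$$\Big[(1-e^{-L})\,|\nu-\theta|\,h_0(\mathbf z,\nu)\Big]\,\big(1+\log e^{L}\big)\prod_{i=1}^k\big(1+\log h_i(\mathbf z,\nu)\big)$$

to $W^\downarrow$. Here $e^L=e^{s_+}/e^{s_-}\ge1$ is semialgebraic. A graph of end nodes contributes the same expression with both factors involving $L$ replaced by one. Outside the domain of $\nu$, set the bracket to zero and the arguments of the logarithms to one. There are polynomially many such terms. By (F1), each has polynomial size and is computable at polynomial cost. □

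**Proof of Theorem 1.** The cost bound follows from $d+1$ applications of Lemma 2 and $d$ applications of Lemma 3. A semialgebraic function is evaluated at a point by finding roots and testing signs, so computing $\hat p_E$ also has polynomial cost.

Put $p_E=\mathsf P(\boldsymbol\xi\in E)$ and $G(t)=\int W_d(t,\mathbf z)\,d\mathbf z$. The function $G$ is nondecreasing, vanishes for $t<0$, and satisfies $\int e^{-t}G(t)\,dt=p_E$. Therefore

$$e^{-t}G(t)\le\int_t^\infty e^{-u}G(u)\,du\le p_E.\tag{12}$$

Statement 1 of Lemma 3 gives, by induction, $W_j\lesssim\int W_d\,dz_{j+1}\cdots dz_d$ everywhere. In particular $W_0\lesssim G$, and (12) yields $\hat p_E\lesssim p_E$.

Fix $t$. Since $G(t)<\infty$, the same inequalities show that all the integrals $\int W_j\,dz_j$ are finite for almost every $\mathbf z$. Also, for almost every $\mathbf z$, no coordinate $z_j$ is a cut point of its step. Applying statement 2 of Lemma 3 $d$ times gives

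$$W_d(t,\mathbf z)\lesssim W_0(t)\prod_{j=1}^dq_j(z_j\mid t,z_1,\dots,z_{j-1})\quad\text{for almost every }\mathbf z.\tag{13}$$

Integrating (13) shows that $G(t)\lesssim W_0(t)$ for every $t$.

We claim that

$$e^{-t}W_0(t)\lesssim\hat p_E\,q_0(t)\quad\text{for all }t.\tag{14}$$

The left side vanishes for $t<0$, so let $t\ge0$ and write $H=H_0$.

Suppose first that $|t-\theta|\le4H$ for some $\theta\in\Theta$. Then $1\lesssim q_0(t)$. The point $t'=\theta+\lceil t-\theta\rceil$ lies in $[t,t+1)$ and is one of the points defining $\hat p_E$. Since $G$ is nondecreasing,

$$e^{-t}W_0(t)\lesssim e^{-t'}G(t')\lesssim e^{-t'}W_0(t')\le\hat p_E.$$

Otherwise, let $\theta$ be the largest element of $\Theta$ below $t$, which exists because $0\in\Theta$. Put $t'=\theta+4H$ and $u=t-t'>0$. Every point of $[t',t]$ is at distance at least $4H$ from $\Theta$, and hence from every root of a nonzero $P\in\mathcal F_0$. On this interval each such $P$ has constant sign and satisfies $|P'/P|\le1/4$.

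By (6), every function $h$ in the profile $W_0$ satisfies $h(t)\le H^2e^{u/2}h(t')$. For the functions inside the logarithms, it follows that

$$1+\log h(t)\le(1+2\log H+u)\big(1+\log h(t')\big).$$

Since $W_0$ has order $d$,

$$e^{-t}W_0(t)\lesssim e^{-u/2}(1+u)^d\,e^{-t'}W_0(t')\lesssim\frac{\hat p_E}{(1+u)^2}\lesssim\hat p_E\,q_0(t).$$

This proves (14). Combining (13) and (14), we have

$$e^{-t}W_d(t,\mathbf z)\lesssim\hat p_E\,q_E(t,\mathbf z)\quad\text{almost everywhere}.\tag{15}$$

Integrating (15) gives $p_E\lesssim\hat p_E$. □

**Proof of Theorem 2.** The set $\{(v,\mathbf z):\mathbf z\in E_B(v)\}$ is semialgebraic. Run Algorithm 1 with $v$ as an extra variable that is never eliminated. This gives a profile $W_0(v,t)$ of order $d$ and a set $\Theta(v)$. Adapted pairs remain adapted when $v$ is fixed, so the proof of Theorem 1 applies for each $v$, with constants independent of $v$.

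By the splitting property, the points in step 4 of the algorithm are given, for large $v$, by finitely many semialgebraic functions $t_l(v)$. Hence $p_B(v)$ is within constant factors of $\sum_le^{-t_l(v)}W_0(v,t_l(v))$.

A semialgebraic function of one variable has a convergent Puiseux expansion at infinity, that is, an expansion in decreasing powers of $v^{1/r}$ for some integer $r\ge1$. Thus $t_l(v)=\tau_l(v)+O(1)$, with $\tau_l$ as in the statement. Along $(v,t_l(v))$, each $h_0$ is eventually zero or of the order of a rational power of $v$, and each $1+\log h_i$ is of order $1$ or $\log v$.

By (2), $p(v)$ is within constant factors of a finite sum of functions of the stated form. The ratio of two distinct such functions tends to zero or infinity, so one of them dominates the sum. □

**Proof of Theorem 3.** The density $q_E$ is positive almost everywhere, so $\mathsf E[Z_E]=\iint e^{-t}W_d\,d\mathbf z\,dt=p_E$. The almost sure bound follows from (15) and Theorem 1. Drawing one coordinate and evaluating its density requires finding polynomially many roots, sorting the cut points (3), and sampling from the explicit mixture (4). □

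**Proof of Theorem 4.** By Lemma 1, Theorems 1 and 3 apply to each $E_B(v)$ once $N$ is replaced by a fixed power of $N$. In particular, $\hat p_B=0$ exactly when $p_B(v)=0$, which settles the case $\hat p=0$. Otherwise, (2) gives

$$\mathsf E[Z^*(v)]=\sum_{B:\hat p_B>0}p_B(v)=p(v),\qquad Z^*(v)\lesssim\hat p=\sum_B\hat p_B\lesssim\sum_Bp_B(v)=p(v).$$

The variance bound follows from $\mathsf E[Z^*(v)^2]\le Kp(v)\,\mathsf E[Z^*(v)]$. The setup runs Algorithm 1 once per basis. A basis is drawn by binary search in a table of cumulative sums, using $O(n)$ comparisons.

It remains to bound the exponent. Each application of Lemma 2 or 3 uses a bounded number of successive rounds of (F1) and (F2), in $d+O(1)$ variables. It therefore raises the size bound to a power $2^{O(d)}$. After $O(d)$ applications, all sizes and costs are at most $M=N^{2^{O(d^2)}}$. Each inequality in the proofs loses at most a factor $(dM)^{O(d)}$, and $O(d)$ of them are multiplied together. Hence we may take $\kappa(d)=2^{O(d^2)}$. □

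**Proof of Proposition 1.** (a) Given a graph on $d$ vertices, impose $x_i=\xi_i$ and $x_i'=1-\xi_i$ for each vertex, and $x_{ij}=\xi_ix_j'$ for each ordered pair of adjacent vertices. Minimize $\sum x_{ij}$ over nonnegative variables. The matrix is square and triangular with unit diagonal. The program is feasible exactly on $[0,1]^d$, where $V=\sum\xi_i(1-\xi_j)$. This function is multilinear, so its maximum on the cube is the size of a maximum cut. By continuity, for an integer $k$, $p(k-1/2)>0$ exactly when some cut has at least $k$ edges.

(b) Matsui (1996) proved that it is NP-hard to decide whether $\min x_1x_2\le C$ over a rational polytope on which $x_1,x_2>0$. The minimum is attained at a vertex, so it is a rational number of polynomial length. Increasing $C$ by a sufficiently small rational number of polynomial length keeps the answer and excludes equality.

Add the constraints $x_1\le\xi$ and $\xi x_2\le C$, take the objective zero, and pass to standard form with a slack variable in each row. If the minimum exceeds $C$, the program is never feasible. If some point has $x_1x_2<C$, the program is feasible for all $\xi\in[x_1,C/x_2]$. Thus $p(0)>0$ exactly in the second case. □

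**Proof of Proposition 2.** Let $R(\mathbf A)$ denote the supremum with $\mathbf A$ in place of $\mathbf A_0$. The constraint $\mathbf c^\top\mathbf x=1$ gives $R(\mathbf A)=R+\sigma U$.

The map $\mathbf x\mapsto(\mathbf x/\mathbf c^\top\mathbf x,\ 1/\mathbf c^\top\mathbf x)$ is a bijection from the feasible points of (1) with positive cost onto the pairs $(\mathbf x,r)$ admissible in $R(\mathbf A)$ with $r>0$. So $R(\mathbf A)=\infty$ implies $V=0$, and $R(\mathbf A)=-\infty$ implies $V\in\{0,\infty\}$.

If $R(\mathbf A)$ is finite, then (1) has no feasible point of zero cost, since adding multiples of such a point would make $r$ unbounded. In this case $V=1/R(\mathbf A)$ if $R(\mathbf A)>0$, and $V=\infty$ otherwise. The target event is therefore $\{0<R+\sigma U\le1/v\}$, and $Y(v)$ is its conditional probability given $\mathbf A_0$.

Finally, $vY(v)\le1/(\sigma\sqrt{2\pi})$. For $v\ge1$ and finite $R$,

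$$vY(v)\ge\min_{0\le u\le1}\sigma^{-1}\Phi'\big((u-R)/\sigma\big)>0.$$

Taking expectations bounds $vp(v)$ below by a positive constant independent of $v$. □
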